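# The Under-Coverage Bias of Quantile Regression Is a Bernoulli Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear quantile regression at level $\alpha>1/2$ covers a new label less often than it should. In the Gaussian linear model with $d$ features and $n$ examples, Bai, Mei, Wang and Xiong showed that the deficit is $(\alpha-1/2)d/n$ to first order. We ask whether this is the first term of a closed formula.

We show that it is. For Laplace noise, and similar noise with an exponential upper tail, the probability of missing a new label is
$$\frac{d+1}{(n+1)^{d+1}(1-\alpha)^d}\sum_{i\ge0}\big(n(1-\alpha)-i\big)_+^d ,$$
up to an error smaller than every power of $1/n$ when $\alpha$ is fixed and $d=o(n/\log n)$. This sum of powers is evaluated by a Bernoulli polynomial, and the factor $\alpha-1/2$ is $B_1(\alpha)$. The formula comes from an explicit law for the fit: its dual weights are the fractional parts of the pieces of a randomly broken stick. The same law governs Gaussian and other light-tailed noise when $1-\alpha=O(d/n)$, where the first-order formula understates the bias by a factor of up to two.

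## 1 Introduction

This paper studies the coverage of learned quantiles, that is, the probability that a new label falls below its predicted upper quantile. Without features, coverage is known exactly. If $n(1-\alpha)$ is not an integer, a new observation exceeds the sample $\alpha$-quantile with probability $\lceil n(1-\alpha)\rceil/(n+1)$. Identities of this kind underlie tolerance limits [19] and conformal prediction.

With features, only bounds and approximations are available. Bai et al. [1] analyzed linear quantile regression in the Gaussian linear model. They let $d/n\to\kappa$, characterized the limit by three nonlinear equations, and obtained the coverage $\alpha-(\alpha-1/2)\kappa+o(\kappa)$. Their simple coefficient emerges from a cancellation between two complicated terms, and their simulations show the approximation working much better at $\alpha=0.8$ than at $0.95$. This suggests asking what exact expression it approximates. Our contributions are as follows.

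- *We give a closed formula for the expected coverage at finite $n$ and $d$*, with an exponentially small error, for Gaussian inputs and noise with an exponential upper tail (Section 3). It contains both the order-statistic identity and the term $(\alpha-1/2)d/n$.
- We trace the formula to the joint law of the fitted slope, the dual weights and the number of training points above the fit, which we determine in total variation (Section 4.1).
- We extend the formula to light-tailed noise at levels $1-\alpha=O(d/n)$, for every growth rate $d=o(n)$ (Section 4.2). At fixed levels and for general smooth noise, we show that the second-order bias is a multiple of $B_2(\alpha)$, which vanishes at $\alpha\approx0.789$ (Section 4.3).
- Our main tool is an exact change of measure between quantile regression and an explicit model, valid for any noise density (Section 5).

### 1.1 Related work

**Coverage of quantile regression.** Gibbs, Cherian and Candès [8, 9] use the dual variables of quantile regression to bound and correct its coverage. We use their link between dual signs and leave-one-out coverage [9, Proposition 3.1]. Up to a shift, these variables are the regression rank scores of [12]. The works [7, 9] also study the proportional limit. They do not give the finite-sample law of the dual variables.

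**Distribution theory.** Koenker and Bassett [14] wrote the density of a regression quantile as a sum over possible sets of interpolated points. Each term contains an unevaluated probability, which Portnoy [15] approximates in fixed dimension. We start from the same decomposition and integrate it exactly over the design. The order-$1/n$ bias of the coefficients in fixed dimension is derived in [6].

**Extreme levels.** For fixed $d$ and bounded $n(1-\alpha)$, regression quantiles converge to minimizers of Poisson functionals [5, 13, 16]. For Gaussian inputs and light tails we give the limit in closed form. When no training point may lie above the fit and the objective is deterministic, scenario optimization gives a Beta law for the miscoverage [4].

**Random polytopes.** Counting facets by integrating over their vertices goes back to Rényi and Sulanke [17]. The compatibility of Gaussian positions with exponential heights underlies the scaling limits of Gaussian polytopes [3, 11]. Both ideas enter our proof.

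## 2 Preliminaries

We observe $n$ independent examples from the model of [1],
$$y=\mathbf w_\star^\top\mathbf x+z,\qquad \mathbf x\sim\mathsf N(0,I_d),\quad d\ge1 .$$
The noise $z$ is independent of $\mathbf x$, with density $\phi_z$, distribution function $\Phi_z$ and survival function $S_z=1-\Phi_z$. Throughout, $\alpha\in(1/2,1)$, $q=1-\alpha$ and $p=d+1$. We write $\{t\}$ for the fractional part of $t$, and $c,C$ for positive absolute constants.

**Quantile regression.** The pinball loss is $\ell^\alpha(t)=t_+-qt$. The fit $\hat f(\mathbf x)=\hat{\mathbf w}^\top\mathbf x+\hat b$ minimizes $\sum_i\ell^\alpha(y_i-f(\mathbf x_i))$ over affine $f$.

**Coverage.** With $G\sim\mathsf N(0,1)$, put $F(b,\tau)=\mathbb E\,\Phi_z(b+\tau G)$. Given the training data, a new example satisfies $y\le\hat f(\mathbf x)$ with probability
$$\mathrm{Coverage}(\hat f)=F\big(\hat b,\|\hat{\mathbf w}-\mathbf w_\star\|\big).$$

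**Dual weights.** We will fit samples of size $N=n$ and $N=n+1$. In either case put $k=Nq$. An affine $f$ is optimal if and only if there are weights $u_i\in[0,1]$, equal to $1$ for points above $f$ and $0$ for points below it, such that
$$\sum_{i\le N}u_i=k,\qquad \sum_{i\le N}u_i\mathbf x_i=k\bar{\mathbf x},\tag{1}$$
where $\bar{\mathbf x}$ is the sample mean. Almost surely the fit is unique and interpolates exactly $p$ points (Lemma B.1). We write $\mathbf u\in(0,1)^p$ for the weights of these points and $K$ for the number of points strictly above the fit.

**Bernoulli polynomials.** These are defined by $te^{xt}/(e^t-1)=\sum_jB_j(x)t^j/j!$. In particular $B_1(x)=x-1/2$ and $B_2(x)=x^2-x+1/6$.

## 3 The coverage has a closed form

**Assumption A** (Exponential upper tail). After an increasing affine change of units, $\phi_z(t)\le e^{-t}$ for all $t$, with equality for $t\ge t_0$.

Laplace noise satisfies this with $t_0=\log2$, and exponential noise with $t_0=0$. So does every log-concave density with an exactly exponential upper tail. Coverage does not depend on the units. Define
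$$\mu_{n,d}(\alpha)=\frac{d+1}{(n+1)^{d+1}(1-\alpha)^d}\sum_{i\ge0}\big(n(1-\alpha)-i\big)_+^d .\tag{2}$$

**Theorem 1** (Closed form for the coverage). *Let Assumption A hold. Put $N=n+1$, $k=Nq$ and $\Delta=\log\frac{N}{k+p}-t_0$, and suppose that*
$$k\ge1,\qquad p\le N/4,\qquad \Delta\ge20d/k.\tag{3}$$
*Then*
$$\big|\,1-\mathbb E\,\mathrm{Coverage}(\hat f)-\mu_{n,d}(\alpha)\big|\le\delta:=C(k+p)^2\exp\Big(-c\min\Big\{\frac{\Delta^2k}{d},\,\Delta\sqrt k\Big\}\Big).$$

Section 5 outlines the proof, and Appendices A–D give it in full.

**Implications.** Fix $\alpha$ with $1-\alpha<e^{-t_0}$. For Laplace noise this allows every $\alpha>1/2$. If $d=o(n)$, then $\delta\le Cn^2\exp(-c'\min\{n/d,\sqrt n\})$ for large $n$, with $c'=c'(\alpha,t_0)>0$. This is smaller than every power of $1/n$ when $d=o(n/\log n)$.

Since $B_p(x+1)-B_p(x)=px^d$, the sum in (2) telescopes:
$$\mu_{n,d}(\alpha)=\frac{B_p(k+\alpha)-B_p(\{nq\})}{Nk^d}=q\sum_{j=0}^p\binom pj\frac{B_j(\alpha)}{k^j}-q\,\frac{B_p(\{nq\})}{k^p}.$$
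The $j$-th term is $O((p/2\pi k)^j)$ and the last is $O((p/2\pi k)^p)$. The sum begins
$$(1-\alpha)+\Big(\alpha-\frac12\Big)\frac{d+1}{n+1}+\Big(\alpha^2-\alpha+\frac16\Big)\frac{d(d+1)}{2(1-\alpha)(n+1)^2}+\cdots .$$
The second term is the bias found in [1]. Setting $d=0$ in (2), with $t_+^0=\mathbf 1\{t>0\}$, gives the order-statistic identity.

**Relation to earlier results.** The theorem of [1] allows any smooth noise and gives one term, after first letting $n,d\to\infty$ proportionally. Theorem 1 restricts the noise tail and gives every term at finite $n$ and $d$. It concerns expected coverage, and its error bound is uninformative when $d/n$ stays fixed. The next section includes results on realized coverage and on the proportional limit.

## 4 Where the formula comes from, and how far it extends

### 4.1 The dual weights form a broken stick

Break $[0,k]$ at $d$ independent uniform points into pieces of lengths $L_1,\dots,L_p$. The *stick law* is the law of
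$$K=\sum_j\lfloor L_j\rfloor,\qquad \mathbf u=(\{L_1\},\dots,\{L_p\}).$$
Let $\bar u=(k-K)/p$ be the average of the entries of $\mathbf u$. Independently draw $\mathbf G\sim\mathsf N(0,I_d)$, and $\mathbf Y\in\mathbb R^d$ with density proportional to $\|\mathbf y\|^2e^{-\|\mathbf y\|^2/2}$. Put
$$\mathbf W=\frac1k\Big(\|\mathbf u-\bar u\mathbf 1\|\,\mathbf Y+\sqrt{K+p\bar u^2-k^2/N}\;\mathbf G\Big).\tag{4}$$

**Theorem 2** (Law of the fit). *Fit quantile regression to $N$ examples. Under Assumption A and (3), and in the units of Assumption A, the law of $(K,\mathbf u,\hat{\mathbf w}-\mathbf w_\star)$ is within total variation distance $\delta$ of the law of $(K,\mathbf u,\mathbf W)$ just defined.*

A point is missed by the fit that omits it exactly when its dual weight exceeds $q$. Under the stick law the number of such points is $\sum_j\lceil L_j-q\rceil$. Its mean is a sum of $d$-th powers because $\mathbb P(L_j>t)=(1-t/k)_+^d$. This gives (2).

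For integer $k$ the stick law is a familiar object: $k-K$ is distributed as the number of rising sequences after a $k$-way riffle shuffle of $d$ cards [2]. We will not need this fact.

### 4.2 Light-tailed noise at high levels

**Assumption B** (Light tail). The density is $\phi_z=e^{-\psi}$ with $\psi$ convex. For large $t$, $\psi$ is finite and twice continuously differentiable, and $\psi''(t)/\psi'(t)^2\to0$ as $t\to\infty$.

This covers Gaussian, logistic, Laplace and Gumbel noise, as well as gamma and Weibull noise of shape at least one.

**Theorem 3** (High levels). *Let Assumption B hold. Let $n\to\infty$, with $d$ and $\alpha$ depending on $n$ so that $\kappa=d/n\to0$ and $1-\alpha=O(\kappa)$.*

*(a) The expected coverage satisfies $1-\mathbb E\,\mathrm{Coverage}(\hat f)=\mu_{n,d}(\alpha)+o(\kappa)$.*

*(b) If $d\to\infty$, then*
$$1-\mathrm{Coverage}(\hat f)=\frac{\kappa}{1-e^{-\kappa/(1-\alpha)}}+o_{\mathbb P}(\kappa).$$

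*(c) If $d$ is fixed and $n(1-\alpha)\to k\in(0,\infty)$, then, with $\theta_n=\psi'(S_z^{-1}(p/n))$,*
$$\Big(n\big(1-\mathrm{Coverage}(\hat f)\big),\ \theta_n(\hat{\mathbf w}-\mathbf w_\star)\Big)\Rightarrow(\Gamma,\mathbf W).$$
*Here $\mathbf W$ is (4) with $N=\infty$, and $\Gamma\sim\mathrm{Gamma}(K+p,1)$ given $(K,\mathbf u,\mathbf W)$. For integer $k$, $\mathbb E\Gamma=(d+1)(1^d+2^d+\dots+k^d)/k^d$.*

**Corollary 4** (A ceiling on coverage). *Under Assumption B, if $d/n\to0$, then*
$$\sup_{\alpha\in(1/2,1)}\mathbb E\,\mathrm{Coverage}(\hat f)=1-(1+o(1))\frac{d+1}{n}.$$

Both are proved in Appendix E.

**Implications.** With $t=\kappa/(1-\alpha)$, the bias in (b) is $\kappa[(1-e^{-t})^{-1}-t^{-1}]$. It rises from $\kappa/2$ to $\kappa$ as $t$ goes from $0$ to $\infty$, so the first-order formula is not uniform in the level.

Part (b) can also be inverted. For a target miscoverage $\varepsilon$ with $\varepsilon/\kappa$ fixed and greater than one, the level
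$$1-\alpha=\frac{\kappa}{\log\big(\varepsilon/(\varepsilon-\kappa)\big)}$$
gives miscoverage $\varepsilon+o_{\mathbb P}(\kappa)$. By Corollary 4, no level works if $\varepsilon/\kappa<1$. This agrees with the experiments in [9, Section 2.1], where adjusting the level stops achieving 90% coverage once $d/n$ exceeds about $0.1$.

### 4.3 General noise at a fixed level

Let $\alpha-C_{\alpha,\kappa}$ be the limiting coverage as $d/n\to\kappa$ in [1, Theorem 1], and let $z_\alpha$ be the $\alpha$-quantile of the noise.

**Proposition 5** (Second-order bias). *Suppose, as in [1], that $\phi_z$ is smooth, that it and all its derivatives are bounded, and that $\phi_z(z_\alpha)>0$. As $\kappa\to0$,*
$$C_{\alpha,\kappa}=B_1(\alpha)\,\kappa-B_2(\alpha)\frac{\phi_z'(z_\alpha)}{2\phi_z(z_\alpha)^2}\,\kappa^2+o(\kappa^2).$$

The proof is in Appendix F. The second term vanishes for every such noise at $\alpha=\frac12+\frac1{2\sqrt3}\approx0.789$. For Gaussian noise the coefficient of $\kappa^2$ is about $0.01$, $0.28$ and $0.95$ at $\alpha=0.8$, $0.9$ and $0.95$. This matches the pattern of accuracy reported in [1, Section 5.1].

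## 5 Proof overview of Theorems 1 and 2

**Two groups of points.** Condition on which points lie on or above the fit (the top group) and which lie below it (the bottom group). For Gaussian inputs, the two centered groups and the difference of their means are independent. Equation (1) expresses this difference as an affine function of $\mathbf u$, so we can use $\mathbf u$ as an integration variable.

**Completing the square.** Under an exponential tail, the likelihood of the top labels depends only on the average fitted value in that group. It combines with the Gaussian density of the mean difference to give a Gaussian density for the slope. The weights $\mathbf u$ affect only its center. After the slope is integrated out, $\mathbf u$ is therefore uniform given $K$.

**Decoupling the bottom group.** Centering makes the bottom points dependent. Adding a suitable independent Gaussian to the intercept restores their independence and produces a Beta integral, which supplies the weight of $K$.

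The result is an explicit probability law $\mathsf Q$ and an exact likelihood ratio with respect to it (Proposition C.1). Under Assumption A the ratio is at least one unless a top fitted value falls below $t_0$. We bound the probability of this event under $\mathsf Q$.

## 6 Conclusion

In the Gaussian linear model with an exponential noise tail, quantile regression is solvable up to an exponentially small error. The under-coverage bias $(\alpha-1/2)d/n$ is the first Bernoulli correction to a sum of powers, and the full sum describes high levels for a broad class of light-tailed noise. Our argument relies on Gaussian inputs. Other designs, and heavy-tailed noise at high levels, remain open.

## Appendix A. Technical tools

We use the Chernoff, Bernstein and bounded-differences inequalities [18], and two further standard results.

- **VC bound** [18, Section 8.3]. For $s$ i.i.d. points in $\mathbb R^d$, the expected maximum over halfspaces of the gap between empirical and true probability is at most $C\sqrt{p/s}$.
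- **Gordon's inequality** [10]. Let $X$ be an $N\times d$ standard Gaussian matrix. Let $T$ be a nonempty closed subset of the unit sphere of $\mathbb R^N$, with width $\omega(T)=\mathbb E\sup_{\lambda\in T}\mathbf g^\top\lambda$ for $\mathbf g\sim\mathsf N(0,I_N)$. With probability at least $1-e^{-s^2/2}$, we have $\min_{\lambda\in T}\|X^\top\lambda\|\ge\sqrt{d-1}-\omega(T)-s$.

**Lemma A.1** (The stick law). *Under the stick law, $(K,u_1,\dots,u_d)$ has density $(K+d)!/(K!\,k^d)$ on the set where $\mathbf u\in(0,1)^p$, with $u_p=k-K-\sum_{j\le d}u_j$. For $t\in[0,1)$, the count $V_t=K+\#\{j:u_j>t\}$ satisfies*
$$\mathbb EV_t=p\sum_{i\ge0}\Big(1-\frac{i+t}k\Big)_+^d,\qquad \mathbb P(|V_t-\mathbb EV_t|>s)\le2e^{-s^2/(2d)} .$$

*Proof.* The vector $(L_1,\dots,L_d)$ has constant density $d!/k^d$, and there are $\binom{K+d}d$ vectors of integer parts with sum $K$. This gives the density.

Next, $V_t=\sum_j\lceil L_j-t\rceil=\sum_j\sum_{i\ge0}\mathbf 1\{L_j>i+t\}$, which gives the mean. Since $\lceil L-t\rceil-L\in[-t,1-t)$, merging two pieces changes the integer $V_t$ by at most one. Moving a break point therefore changes it by at most two, and the bounded-differences inequality applies. ∎

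**Lemma A.2** (Determinants). *Let $\mathbf x_1,\dots,\mathbf x_p$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $J$ be the absolute determinant of the matrix with rows $(1,\mathbf x_j^\top)$. Then $\mathbb EJ^2=p!$ and $\mathbb EJ^4\le p^2(p!)^2$.*

*Under the law reweighted by $J^2/p!$, the mean of the $\mathbf x_j$ is still $\mathsf N(0,I_d/p)$ and independent of the centered points. For any unit vector $\mathbf e\perp\mathbf 1$, the vector $\sum_je_j\mathbf x_j$ then has the law of $\mathbf Y$.*

*Proof.* Multiply the matrix on the left by an orthogonal matrix whose first two rows are $\mathbf 1/\sqrt p$ and $\mathbf e$. This gives $J^2=p\det(Z)^2$, where $Z$ is a $d\times d$ standard Gaussian matrix, independent of the mean, with first row $\sum_je_j\mathbf x_j$.

By Gram–Schmidt, $\det(Z)^2$ is the squared norm of this row times independent $\chi^2_{d-1},\dots,\chi^2_1$ variables. All the claims follow, using $\mathbb EJ^4/(\mathbb EJ^2)^2=\prod_{j\le d}(j+2)/j=p(p+1)/2$. ∎

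## Appendix B. Basic facts on the fit

By equivariance we take $\mathbf w_\star=0$ from now on, so $y_i=z_i$.

**Lemma B.1.** *If $N>p$, then almost surely the fit is unique, it interpolates exactly $p$ points, and their weights avoid $\{0,q,1\}$.*

*Proof.* Almost surely, any $p$ inputs are affinely independent and no affine function interpolates $p+1$ examples. The linear program has a vertex solution $\hat f$, which thus interpolates exactly $p$ points.

Let $\lambda_j$ be the barycentric coordinate of the $j$-th of these points. It is a nonconstant affine function, since $d\ge1$. By (1),
$$u_j-q=-\sum_{i\text{ not interpolated}}(u_i-q)\lambda_j(\mathbf x_i).$$
For each fixed partition of the indices into interpolated, above and below, the right side has a continuous law, because $u_i-q\in\{\alpha,-q\}$. There are finitely many partitions, so $u_j\notin\{0,q,1\}$ almost surely.

For any affine $f$, (1) gives
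$$\sum_i\ell^\alpha(y_i-f(\mathbf x_i))\ge\sum_i(u_i-q)(y_i-f(\mathbf x_i))=\sum_i(u_i-q)y_i,$$
with equality at $\hat f$. Equality forces $f(\mathbf x_j)=y_j$ whenever $0<u_j<1$. Hence the minimizer is unique. ∎

**Lemma B.2** (cf. [9, Proposition 3.1]). *Let $n>p$, and let $V_q=\#\{i:u_i>q\}$ for the fit to $N=n+1$ examples. The fit to $n$ examples has expected miscoverage $\mathbb EV_q/N$.*

*Proof.* Let $\hat f$ be the fit to all $N$ examples and $\hat f_{-i}$ the fit without example $i$. By (1), $(u_i-q)(1,\mathbf x_i)$ is a subgradient at $\hat f$ of the loss without example $i$. Since $\hat f_{-i}$ minimizes that loss,
$$(u_i-q)\big(\hat f(\mathbf x_i)-\hat f_{-i}(\mathbf x_i)\big)\ge0.$$
Adding $(u_i-q)(y_i-\hat f(\mathbf x_i))\ge0$ gives $(u_i-q)(y_i-\hat f_{-i}(\mathbf x_i))\ge0$. Both factors are almost surely nonzero, so they have the same sign. Average over $i$. ∎

## Appendix C. An exact change of measure

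In this section $\phi_z$ is any density and $p\le N/4$. The top group has $r=K+p$ points and the bottom group has $m=N-r$. By (1),
$$k\le r\le k+p,\qquad m\ge N/4 .$$
The same bounds hold under the stick law. Put $v=1/r-1/N=m/(rN)$. We write $\gamma_s$ for the centered Gaussian density with covariance $sI$, in the appropriate dimension.

**The true law $\mathsf P$.** List the interpolated points first, then those above the fit, then the rest, keeping the original order within each class. Thus $u_i=1$ for $p<i\le r$. Let $\boldsymbol\xi_i=\mathbf x_i-\bar{\mathbf x}_{\rm top}$ for $i\le r$, and write $\mathbf w=\hat{\mathbf w}$ and $\tau=\|\mathbf w\|$. With an independent $g\sim\mathsf N(0,1)$, define
$$b_0=\hat f(\bar{\mathbf x}_{\rm bot}),\qquad b_1=b_0-\frac{r\tau^2}m+\frac{\tau g}{\sqrt m}.\tag{5}$$
Let $\mathsf P$ be the law of $(K,\mathbf u,\boldsymbol\xi,\mathbf w,b_1,b_0)$. As functions of these variables, define
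$$\mathbf a=\frac1k\sum_{i\le r}u_i\boldsymbol\xi_i,\qquad f_i=b_0+\mathbf w^\top\Big(\boldsymbol\xi_i-\frac Nm\mathbf a\Big),\qquad M=e^{\tau^2/2-b_1}.\tag{6}$$

**The reference law $\mathsf Q$.** Generate the same variables as follows.

1. Draw $(K,\mathbf u)$ from the stick law.
2. Draw $r$ standard Gaussian vectors, reweighted by $J^2/p!$ computed from the first $p$. Subtract their mean to obtain $\boldsymbol\xi$.
3. Draw $\mathbf w\sim\mathsf N(\mathbf a,vI_d)$.
4. Draw $M\sim\mathrm{Beta}(r,m+1)$ and set $b_1=\tau^2/2-\log M$.
5. Set $b_0=b_1+\tau\bar G$, where $\bar G$ is the average of $m$ independent variables with density $\gamma_1(t)\Phi_z(b_1+\tau t)/F(b_1,\tau)$.

**Proposition C.1.** *On $\{M<1\}$ we have $d\mathsf P=R\,d\mathsf Q$, where*
$$R=\rho\cdot\Big(\frac{F(b_1,\tau)}{1-M}\Big)^m,\qquad \rho=\prod_{i\le p}e^{f_i}\phi_z(f_i)\prod_{p<i\le r}e^{f_i}S_z(f_i).$$

*Proof.* Fix $K$. By exchangeability, we may compute on the event that points $1,\dots,p$ are interpolated and exactly the points $p+1,\dots,r$ are above the fit, and multiply by $N!/(p!\,K!\,m!)$. By Lemma B.1, up to a null set this event says two things. The affine function through the first $p$ examples has the prescribed points above and below it, and the solution $\mathbf u$ of (1) lies in $(0,1)^p$.

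**Step 1: the inputs.** For these fixed groups, three objects are independent: $\boldsymbol\xi$, the centered bottom inputs, and $\bar{\mathbf x}-\bar{\mathbf x}_{\rm top}\sim\mathsf N(0,vI_d)$. Write $\nu_r$ for the law of $\boldsymbol\xi$.

Equation (1) says that $\sum_{j\le p}u_j=k-K$ and $\bar{\mathbf x}-\bar{\mathbf x}_{\rm top}=\mathbf a$. Given $\boldsymbol\xi$, the affine map $(u_1,\dots,u_d)\mapsto\mathbf a$ has Jacobian
$$k^{-d}\big|\det(\boldsymbol\xi_j-\boldsymbol\xi_p)_{j\le d}\big|=J/k^d.$$
Also $\bar{\mathbf x}_{\rm bot}-\bar{\mathbf x}_{\rm top}=(N/m)\mathbf a$, so $f_i$ in (6) is the fitted value at $\mathbf x_i$.

**Step 2: the labels.** Given the inputs, the map $(b_0,\mathbf w)\mapsto(z_1,\dots,z_p)=(f_1,\dots,f_p)$ has Jacobian $J$. Since $\sum_{i\le r}f_i=rb_0-\mathbf w^\top\mathbf a/v$, the top labels contribute
$$\prod_{i\le p}\phi_z(f_i)\prod_{p<i\le r}S_z(f_i)=\rho\,e^{-rb_0+\mathbf w^\top\mathbf a/v}.$$
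After averaging over their centered inputs, the bottom labels contribute
$$h(b_0,\tau)=\mathbb E\prod_{i\le m}\Phi_z\big(b_0+\tau(G_i-\bar G)\big),\qquad G_i\ \text{i.i.d. }\mathsf N(0,1).$$
Now $\gamma_v(\mathbf a)e^{\mathbf w^\top\mathbf a/v}=\gamma_v(\mathbf w-\mathbf a)e^{\tau^2/(2v)}$. So with respect to $du_1\cdots du_d\,\nu_r(d\boldsymbol\xi)\,d\mathbf w\,db_0$, the density is
$$\frac{N!}{p!\,K!\,m!}\,\frac{J^2}{k^d}\,\gamma_v(\mathbf w-\mathbf a)\,\rho\,e^{\tau^2/(2v)-rb_0}\,h(b_0,\tau).$$

**Step 3: the auxiliary intercept.** Multiply by the conditional density of $b_1$, which is $\gamma_s(b_1-b_0+rs)$ with $s=\tau^2/m$. We have
$$e^{-rb_0}\gamma_s(b_1-b_0+rs)=e^{-rb_1-r^2s/2}\,\gamma_s(b_0-b_1),\qquad \frac{\tau^2}{2v}-\frac{r^2s}2=\frac{r\tau^2}2.$$
The joint density is therefore
$$\frac{N!}{p!\,K!\,m!}\,\frac{J^2}{k^d}\,\gamma_v(\mathbf w-\mathbf a)\,\rho\,M^r\;h(b_0,\tau)\gamma_s(b_0-b_1).\tag{7}$$
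For standard Gaussians, $\bar G$ is independent of $(G_i-\bar G)_i$. Hence for any $\varphi\ge0$,
$$\int\varphi(b_0)\,h(b_0,\tau)\gamma_s(b_0-b_1)\,db_0=\mathbb E\Big[\varphi(b_1+\tau\bar G)\prod_{i\le m}\Phi_z(b_1+\tau G_i)\Big].$$
This shows that $h(b_0,\tau)\gamma_s(b_0-b_1)=F(b_1,\tau)^m\,\pi(b_0)$, where $\pi$ is the conditional density of $b_0$ in item 5.

**Step 4: comparison.** By Lemma A.1 and $|dM|=M\,db_1$, the density of $\mathsf Q$ on $\{M<1\}$ is
$$\frac{(K+d)!}{K!\,k^d}\cdot\frac{J^2}{p!}\cdot\gamma_v(\mathbf w-\mathbf a)\cdot\frac{N!}{(r-1)!\,m!}M^r(1-M)^m\cdot\pi(b_0).$$
Since $r-1=K+d$, dividing (7) by this expression gives $R$. ∎

**Lemma C.2.** *Under $\mathsf Q$, given $(K,\mathbf u)$, the slope $\mathbf w$ has the law (4) and is independent of $M$.*

*Proof.* In terms of the vectors $\mathbf x_i$ drawn in item 2,
$$k\mathbf a=\sum_{j\le p}(u_j-\bar u)\mathbf x_j+\Big(\bar u-\frac kr\Big)\sum_{j\le p}\mathbf x_j+\Big(1-\frac kr\Big)\sum_{p<i\le r}\mathbf x_i .$$
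By Lemma A.2 the three terms are independent, and the first is distributed as $\|\mathbf u-\bar u\mathbf 1\|\mathbf Y$. The other two are Gaussian, with total variance $p\bar u^2+K-k^2/r$ per coordinate. Item 3 adds variance $k^2v=k^2/r-k^2/N$. Independence from $M$ holds by construction. ∎

## Appendix D. Proof of Theorems 1 and 2

Assumption A gives $S_z(t)\le e^{-t}$, so $1-F(b_1,\tau)\le\mathbb Ee^{-b_1-\tau G}=M$. If $\min_{i\le r}f_i\ge t_0$, then also $\rho=1$, and hence $R\ge1$. It follows that
$$d_{\rm TV}(\mathsf P,\mathsf Q)\le\mathsf Q\big(\min_{i\le r}f_i<t_0\big).$$

The density in item 5 has a nondecreasing ratio to $\gamma_1$, so it stochastically dominates $\mathsf N(0,1)$. We can thus couple $\bar G\ge g'/\sqrt m$ with $g'\sim\mathsf N(0,1)$. Using $\tau^2/2+\tau g'/\sqrt m\ge-g'^2/(2m)$, we get
$$f_i\ge\log\frac1M-\frac{g'^2}{2m}+T_i,\qquad T_i=\mathbf w^\top\Big(\boldsymbol\xi_i-\frac Nm\mathbf a\Big).\tag{8}$$
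Put $s=\Delta/4$. We bound the three terms in turn.

**The Beta term.** Given $r$, $M$ is distributed as the $r$-th smallest of $N$ uniform variables, and $r\le k+p$. The binomial Chernoff bound gives
$$\mathsf Q\Big(M>\frac{k+p}Ne^s\Big)\le e^{-(k+p)(e^s-1-s)}\le e^{-ks^2/2}.$$

**The Gaussian term.** Since $m\ge N/4\ge\sqrt k/4$, we have $\mathsf Q(g'^2/(2m)>s)\le2e^{-s\sqrt k/4}$.

**The quadratic term.** Condition on $(K,\mathbf u)$, and first omit the weight $J^2/p!$. Then $T_i$ is a sum of $d$ i.i.d. products of two centered jointly Gaussian variables. Using $\sum_{i\le r}u_i^2\le k\le r$, in each coordinate we have
$$\operatorname{Var}(a)\le\operatorname{Var}(w)=\frac{\sum_{i\le r}u_i^2}{k^2}-\frac1N\le\frac1k,$$
$$\operatorname{Cov}(w,\xi_i)=\frac{u_i}k-\frac1r\ge-\frac1k,\qquad \operatorname{Cov}(w,a)=\operatorname{Var}(a).$$
As $N/m\le4$ and $k\ge1$, each product has mean at least $-5/k$, and its factors have standard deviations at most $k^{-1/2}$ and $5$. Bernstein's inequality and a union bound give
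$$\mathbb P\Big(\min_{i\le r}T_i<-\frac{5d}k-s\Big)\le2r\exp\big(-c\min\{s^2k/d,\ s\sqrt k\}\big).$$
By Cauchy–Schwarz and Lemma A.2, restoring the weight replaces this bound by at most $p$ times its square root.

Outside these three events, (8) and (3) give $f_i\ge t_0+\Delta-3s-5d/k\ge t_0$ for all $i\le r$. Hence $d_{\rm TV}(\mathsf P,\mathsf Q)\le\delta$. With Lemma C.2, this proves Theorem 2.

For Theorem 1 take $N=n+1$. Since $k-q=nq$, Lemma A.1 gives
$$\frac{\mathbb E_{\mathsf Q}V_q}N=\frac p{Nk^d}\sum_{i\ge0}(nq-i)_+^d=\mu_{n,d}(\alpha).\tag{9}$$
As $0\le V_q/N\le1$, Lemma B.2 completes the proof. ∎

## Appendix E. Proof of Theorem 3 and Corollary 4

Let $N\in\{n,n+1\}$, so that $k=O(p)$ and $r=O(p)=o(N)$. By passing to subsequences, we may assume that $d$ is constant or tends to infinity.

**Step 1: choice of units.** Let $t_N=S_z^{-1}(p/N)\to\infty$ and $\theta=\psi'(t_N)$. By convexity and integrability, $\theta$ is eventually bounded below by a positive constant. Define $t_*$ by $e^{-t_*}=\phi_z(t_N)/\theta$, and replace $z$ by $t_*+\theta(z-t_N)$. The new density at $t_*+s$ is
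$$\exp\big(-t_*-[\psi(t_N+s/\theta)-\psi(t_N)]\big).$$
By convexity the bracket is at least $s$. Since $(1/\psi')'\to0$, we have $\psi'(t_N+s/\theta)/\theta\to1$ locally uniformly in $s$. So the bracket tends to $s$ locally uniformly.

In the new units, therefore, $e^t\phi_z(t)\le1$ everywhere, and $e^t\phi_z(t)\to1$ uniformly for bounded $t-t_*$. By integration the same two statements hold for $e^tS_z(t)$. In particular $\rho\le1$ and $e^{-t_*}\sim p/N$.

Fix $L$. Uniformly over $|b-t_*|\le L$ and $\tau\le L$,
$$\frac{1-F(b,\tau)}{e^{\tau^2/2-b}}=\mathbb E\big[e^tS_z(t)\big|_{t=b-\tau^2+\tau G}\big]\to1.\tag{10}$$
On $\mathcal E_L=\{|b_1-t_*|\le L,\ \tau\le L\}$ we have $M=O(p/N)$, so $R\le(1+o(p/N))^m=e^{o(p)}$. Uniformly over events $\mathcal A$,
$$\mathsf P(\mathcal A)\le\mathsf P(\mathcal E_L^c)+e^{o(p)}\mathsf Q(\mathcal A).\tag{11}$$

**Step 2: localization.** We show that, for the actual fit,
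$$\tau=O_{\mathbb P}(1),\qquad \hat b-t_*=O_{\mathbb P}(1),\qquad b_1-\hat b=o_{\mathbb P}(1).\tag{12}$$
Call an event *likely* if the limit superior of its failure probability tends to zero as $L\to\infty$. Let $X$ be the matrix of inputs.

*Upper bound.* By (1), $\hat f(\bar{\mathbf x})=\sum_iu_i\hat f(\mathbf x_i)/k\le\sum_iu_iz_i/k$. We claim that this is likely at most $t_*+L$. For constant $d$ it suffices to note that $\mathbb P(\max_iz_i>t_*+L)\le Ne^{-t_*-L}\le2pe^{-L}$.

For $d\to\infty$, condition on the noise and let
$$T=\Big\{\lambda\in[0,\infty)^N:\ \|\lambda\|=1,\ \sum_i\lambda_i(z_i-t_*-L)\ge0\Big\}.$$
If $T$ is empty the claim holds, and we set $\omega(T)=0$. For $\lambda\in T$ we have $\mathbf g^\top\lambda\le\|((g_i+z_i-t_*-L)_+)_i\|$. Using $S_z(t)\le e^{-t}$, for large $N$,
$$\mathbb E\,\omega(T)^2\le N\,\mathbb E(G+z-t_*-L)_+^2\le2Ne^{1/2-t_*-L}\le4pe^{-L}.$$
So it is likely that $\omega(T)\le\sqrt d/4$ and, by Gordon's inequality, that $\min_T\|X^\top\lambda\|\ge\sqrt d/2$.

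Now let $\lambda$ be the vector $(u_i)_{i\le N}$ scaled to unit length. It has $r$ nonzero entries, so (1) gives $\|X^\top\lambda\|\le\sqrt r\,\|\bar{\mathbf x}\|=o_{\mathbb P}(\sqrt d)$. It is therefore likely that $\lambda\notin T$, which proves the claim.

*Lower bound.* The set $I=\{i:z_i>t_*-L\}$ has binomial size with mean $(1+o(1))e^Lp$. Given the noise, its inputs are i.i.d. Gaussian. Each halfspace $\{\mathbf e^\top\mathbf x\le-1\}$ with $\|\mathbf e\|=1$ has probability above $0.15$. By the VC bound, it is likely that $|I|>10k$ and that every such halfspace contains more than $|I|/10$ of these inputs.

Take $\mathbf e=\mathbf w/\tau$. Fewer than $k$ points are above the fit, so some $i\in I$ in this halfspace satisfies
$$t_*-L<z_i\le\hat f(\mathbf x_i)\le\hat b-\tau .$$

Together the two bounds give $t_*-L+\tau\le\hat b\le t_*+L+\tau\|\bar{\mathbf x}\|$. Since $\|\bar{\mathbf x}\|=o_{\mathbb P}(1)$, the first two claims of (12) follow.

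Finally, $\bar{\mathbf x}_{\rm bot}=\bar{\mathbf x}+(r/m)\mathbf a$, and $\|\mathbf a\|\le\|X\|_{\rm op}/\sqrt r=O_{\mathbb P}(\sqrt{N/r})$. So $\|\bar{\mathbf x}_{\rm bot}\|=o_{\mathbb P}(1)$, and (5) gives the third claim.

**Step 3: conclusion.** By (12), $\mathcal E_L$ is likely. For $N=n$, (10) and (12) also give
$$1-\mathrm{Coverage}(\hat f)=(1+o_{\mathbb P}(1))M.\tag{13}$$

Suppose that $d$ is constant. Then (11) implies $d_{\rm TV}(\mathsf P,\mathsf Q)\to0$. As $V_q\le k+p$ is bounded, (a) follows from (9) and Lemma B.2. Under $\mathsf Q$, given $r$, we have $NM\Rightarrow\mathrm{Gamma}(r,1)$, and the stick law is weakly continuous in $k$. So (c) follows from (13) and Lemma C.2. The mean $\mathbb E\Gamma=\mathbb EV_0$ is given by Lemma A.1.

Suppose that $d\to\infty$, and fix $\varepsilon>0$. Under $\mathsf Q$, each of
$$|V_q-\mathbb E_{\mathsf Q}V_q|,\qquad |r-\mathbb E_{\mathsf Q}r|,\qquad |NM-r|$$
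exceeds $\varepsilon p$ with probability exponentially small in $p$. For the first two this is Lemma A.1, since $r=V_0$. For the third it is the binomial Chernoff bound, since $r=O(p)$. By (11), all three are $o_{\mathbb P}(p)$ under $\mathsf P$.

As $V_q/p$ is bounded, (a) follows as before. For (b), note that $d/k$ is bounded away from zero and $(1-i/k)_+^d\le e^{-id/k}$. Dominated convergence, along subsequences on which $d/k$ converges in $(0,\infty]$, gives
$$\frac{\mathbb E_{\mathsf Q}r}p=\sum_{i\ge0}\Big(1-\frac ik\Big)_+^d=\frac1{1-e^{-d/k}}+o(1).$$
Together with (13), this proves (b). ∎

**Proof of Corollary 4.** Take $N=n+1$. If $k>2p$, then $V_q\ge K\ge k-p>p$, so the expected miscoverage exceeds $p/N$. Over levels with $k\le2p$, Theorem 3(a) holds uniformly, since it holds along every sequence. The first term of (2) gives
$$\mu_{n,d}(\alpha)\ge\frac pN\Big(1-\frac1N\Big)^d\sim\frac pn,$$
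with equality in the first step when $nq\le1$. ∎

## Appendix F. Proof of Proposition 5

We use the following results of [1, Lemmas C.1–C.3]. For small $\kappa$, the limiting coverage is $F(b,\tau)$, where
$$\tau^2=O(\kappa),\quad\tau>0,\qquad b=z_\alpha+O(\kappa),\qquad\lambda=\kappa/\phi_z(z_\alpha)+o(\kappa).$$
Moreover, the projection $\eta$ of $(z+\tau G-b)/\lambda$ onto $[\alpha-1,\alpha]$ satisfies $\mathbb E\eta=0$ and $\lambda\,\mathbb E[\eta G]=\tau\kappa$.

Put $H(t)=F(b+\lambda t,\tau)$, so that the limiting coverage is $H(0)$. By Gaussian integration by parts, the two equations become
$$\int_{\alpha-1}^\alpha H(t)\,dt=\alpha,\qquad H(\alpha)-H(\alpha-1)=\kappa .$$
The Euler–Maclaurin identity
$$H(0)=\int_{\alpha-1}^\alpha H-B_1(\alpha)\big[H\big]_{\alpha-1}^\alpha+\tfrac12B_2(\alpha)\big[H'\big]_{\alpha-1}^\alpha+O(\|H'''\|_\infty)$$
follows from Taylor's theorem, since it is exact for $1$, $t$ and $t^2$. Here $\|H'''\|_\infty=O(\lambda^3)$ and $[H']_{\alpha-1}^\alpha=\lambda^2(\phi_z'(z_\alpha)+o(1))$. Substituting the expansion of $\lambda$ gives the result. ∎
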